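# DIMENSION-RAISING MAPS WITH CONNECTED FIBRES AT THE CRITICAL HÖLDER EXPONENT, AND OPENNESS RESULTS FOR MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m>n\ge3$ and $\alpha=(n-1)/(m-1)$. We prove that a compact connected piecewise linear $n$-manifold has an $\alpha$-Hölder map with connected fibres onto a compact connected $m$-dimensional polyhedron, provided that some continuous map between them is surjective on fundamental groups. No better modulus of continuity is possible. This determines the least order of openness of the inverse multifunctions. From it we obtain a map of the $n$-cube into $\mathbb R^m$ which is open at a linear rate in the interior and has modulus of continuity $O(t^\alpha\log^p(2/t))$ for some $p$. This modulus is optimal except possibly for the logarithm. An application to optimization follows.

**MSC 2020.** 54C10, 54C60, 26B35, 49J53.

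**Key words.** Multifunction, openness at a linear rate, monotone map, Hölder exponent, coderivative.

## 1. INTRODUCTION AND PRELIMINARY RESULTS

Our purpose is to find how strongly the dimensions of the spaces restrict openness. M. Durea [2], after B. Mordukhovich [6] and A. D. Ioffe [3], derived from a coderivative condition the inclusions
$$B(y,at)\subset F(B(x,t))\quad (y\in F(x)),\qquad B(F(x),at)\subset F(B(x,t)).$$
The dimensions play no role in these results. We study the first inclusion for continuous maps from dimension $n$ to dimension $m>n$. We study the second, with $at^q$ in place of $at$, for inverses of such maps having connected values.

Maps with connected fibres which raise dimension were constructed by L. V. Keldysh [5] and D. C. Wilson [13]. J. J. Walsh [11] proved that a map from a compact connected piecewise linear (PL) manifold of dimension at least three to a compact connected polyhedron is homotopic to a surjection with connected fibres exactly when it is surjective on fundamental groups. These results are topological. The optimal Hölder exponent of a mere surjection between cubes was a problem of Arnold, recently solved by M. Badger and K. Palmer [1] and by E. V. Shchepin [8]. Here we determine the optimal modulus of continuity under Walsh's condition, including the endpoint.

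Throughout, $m>n\ge3$, $d=m-1$, $\alpha=(n-1)/d$ and $Q=[0,1]^n$. We shall make essential use of the inequality
$$n/\alpha=d+\frac d{n-1}>d+1=m.\tag{1}$$
All norms are maximum norms, and $B(S,t)$ is the open $t$-neighborhood of $S$. We write $[f]_\alpha$ for the Hölder seminorm and $\omega_f$ for the modulus of continuity of $f$.

A continuous surjection between compact spaces is *monotone* if its fibres are connected. The preimages of compact connected sets are then connected too. Two points are *linked* if they lie in a connected subset of one fibre. A map on a compact connected polyhedron is $\alpha$-Hölder if it is so on each member of a finite closed cover.

We use the following theorem ([1], [8, Theorem 1]).

(A) *There is an $\alpha$-Hölder map of $[0,1]^{n-1}$ onto $[0,1]^d$.*

By coning over an annulus, we get an $\alpha$-Hölder map of an $(n-1)$-cube onto any cube of dimension at most $d$, with a prescribed constant boundary value. Joining several of these by paths, we can also map onto the boundary of an $m$-dimensional box.

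We also need three standard facts about PL $n$-manifolds, $n\ge3$ (see [7]).

(T1) Adding a collar, or taking a connected sum with a sphere, does not change a compact manifold up to a PL homeomorphism respecting its boundary.

(T2) Two systems of $k$ disjoint PL embeddings of $Q$ into $\operatorname{int}Q$ are related, up to reflections of $Q$, by a PL homeomorphism fixing $\partial Q$.

(T3) Finitely many paths joining pairs of disjoint boundary discs are homotopic to the axes of disjoint PL tubes $D^{n-1}\times[0,1]$ with these discs as ends. The parametrizations of the ends may be prescribed up to reflection.

A *lattice complex* is a finite union of faces, of any dimension, of unit cubes with vertices in $\mathbb Z^e$. Every compact polyhedron is PL homeomorphic, and so bi-Lipschitz equivalent, to a lattice complex. Indeed, send the barycentre of each simplex to the indicator vector of its vertex set, and extend linearly over the barycentric subdivision.

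Let $P$ be a lattice complex. The *star* $\operatorname{St}(v)$ of a vertex is the union of the faces containing it. The abstract graph $\Gamma$ joins two vertices when they lie in a common face, and $\pi:\Gamma\to P$ maps its edges to the corresponding segments. Let $\langle y\rangle=(\lfloor y_i+1/2\rfloor)_i$. Checking each coordinate gives
$$y\in P,\ |y-y'|<1/2\ \Longrightarrow\ \langle y'\rangle\text{ is a vertex of the smallest face containing }y.\tag{2}$$

## 2. MAIN RESULTS

We begin with the obstruction.

**Lemma 1.** *Let $f$ be a monotone map of a compact PL $n$-manifold onto an $m$-dimensional polyhedron, or a continuous open map of a nonempty open subset of $\mathbb R^n$ into $\mathbb R^m$. Then $\liminf_{t\downarrow0}\omega_f(t)/t^\alpha>0$.*

*Proof.* In the first case choose an affine copy of $[0,1]^d\times[0,1]$ in the target. The preimages of the segments $\{y\}\times[0,1]$ are connected, and their diameters have a positive lower bound. So they all meet the $(n-1)$-skeleton $Z$ of a sufficiently fine triangulation.

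In the second case let $Z$ be the boundary of a closed cube $Q'$ in the domain. The compact set $f(Q')$ has interior points, and its boundary lies in $f(Z)$.

In both cases a part of $f(Z)$ projects onto a $d$-cube. Covering $Z$ by $O(t^{1-n})$ sets of diameter $t$, we see that $t^{1-n}\omega_f(t)^d$ is bounded away from zero. □

We shall fill holes repeatedly, as in the constructions of R. Kaufman [4] and S. Wenger and R. Young [12]. The next notion keeps track of the fibres.

**Definition 1.** Let $Q_i$ be finitely many disjoint closed balls, called *holes*, in the interior of a compact manifold $X$. Let $G:X\setminus\bigcup\operatorname{int}Q_i\to P$ be continuous, and let $T_i\subset P$ be compact sets containing $G(\partial Q_i)$. We call $G$ *monotone modulo* $(Q_i,T_i)$ if, for every $y\in P$, the set
$$G^{-1}(y)\cup\bigcup\{Q_i\mid y\in T_i\}\tag{3}$$
is nonempty and connected.

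**Remark 1.** The set (3) stays connected if one of its holes $Q_i$ is replaced by a nonempty compact connected subset containing $G^{-1}(y)\cap\partial Q_i$. Indeed, in a separation of the new set one part would miss $Q_i$, and so would separate the old set. In particular, filling all holes by monotone maps onto the $T_i$ gives a monotone map.

**Lemma 2.** *Let $K\ge2$, $\lambda=K^{-1/\alpha}$ and $A>0$. Let $\mathcal F$ be a family of pairs $(T,\varphi)$, with $T\subset[-1,1]^e$ compact and $\varphi:\partial Q\to T$. Suppose that each pair admits:*

a) *finitely many disjoint cubes $Q_i=h_i(Q)\subset Q$ at distance at least $\lambda$ from $\partial Q$, the $h_i$ being isometries followed by dilations of ratio $\lambda$;*

b) *pairs $(T_i,\varphi_i)\in\mathcal F$ and maps $S_i(y)=(v_i+y)/K$ with $S_i(T_i)\subset T$;*

c) *a map $G:Q\setminus\bigcup\operatorname{int}Q_i\to T$, monotone modulo $(Q_i,S_i(T_i))$, with $[G]_\alpha\le A$, such that $G=\varphi$ and $G\circ h_i=S_i\circ\varphi_i$ on $\partial Q$.*

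*Then, for each $(T,\varphi)\in\mathcal F$, $\varphi$ extends to an $\alpha$-Hölder monotone map of $Q$ onto $T$.*

*Proof.* Use $G$ outside the holes and repeat the construction in each hole. A point lying in holes of all generations determines nested target sets with diameters tending to zero; its value is their common point. This defines $f$.

Since $\lambda^\alpha=1/K$, rescaling a hole preserves Hölder quotients. So it suffices to consider $x,x'$ not in a common $Q_i$. If $x\in Q_i$, let $x_1$ be a point of $[x,x']\cap\partial Q_i$. After rescaling $Q_i$, either $x$ lies in the domain of the next map $G$, or its distance from $x_1$ is at least $\lambda$. Thus the Hölder quotient of $x,x_1$ is at most $\max(A,2K)$. Treating $x'$ likewise, we get $[f]_\alpha\le3\max(A,2K)$.

By Remark 1, the sets (3) for successive generations are nonempty, compact and connected. They decrease to $f^{-1}(y)$, which is therefore nonempty and connected. □

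The next lemma is the central step. It controls the number of holes and the data on their boundaries, but not the geometry of the rest of the map. The joining of level sets by tubes is related to the binding ties of J. Stallings [10].

For $C_0>0$, let $\mathcal F(C_0)$ consist of the pairs $(T,\varphi)$ with the following properties: $T\subset\mathbb R^e$ is a union of lattice faces of dimension at most $d$ containing $0$; the map $\varphi:\partial Q\to T$ vanishes outside the facet $x_n=0$; and $[\varphi]_\alpha\le C_0$.

**Lemma 3.** *There is $C_0=C_0(n,m,e)$ with the following property. Let $P\subset\mathbb R^e$ be a connected lattice complex of dimension at most $d$. Let $X$ be a lattice complex which is a connected PL $n$-manifold with $N$ cells ($n$-faces), and let $R=[0,a]\times[0,b]$, with $a,b$ positive integers. Let $g:X\to P$ and $\Theta:R\to P$ be continuous, and suppose that:*

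a) *the oscillations of $g$ on the cells and of $\Theta$ on the unit squares are less than $1/2$, and $[g]_\alpha\le1$ on each face of $\partial X$;*

b) *$\Theta(R)$ contains all vertices of $P$;*

c) *there are vertices $x_0\in X$, $w_0\in R$ with $\langle g(x_0)\rangle=\langle\Theta(w_0)\rangle=o$, such that the rounded images of the edge loops at $x_0$ and $w_0$ generate $\pi_1(\Gamma,o)$.*

*Then there are at most $C_0(N+ab)$ disjoint PL holes $Q_i=h_i(Q)$ in $X$, vertices $v_i$ of $P$, and an $\alpha$-Hölder map $G$ into $P$ such that $G$ is monotone modulo $(Q_i,\operatorname{St}(v_i))$, $G=g$ on $\partial X$, and*
$$(\operatorname{St}(v_i)-v_i,\ G\circ h_i|_{\partial Q}-v_i)\in\mathcal F(C_0).\tag{4}$$
*Moreover, $[G]_\alpha$ has a bound depending only on $X,P,\Theta$ and $m$.*

*Proof. Step 1: interpolation.* Let $g'$ be multilinear on each cell and equal to $\langle g\rangle$ at the vertices. By (2), $g'(x)$ lies in the smallest face containing $g(x)$. Attach $\partial X\times[0,1]$ to $X$ and extend $g'$ by $(1-t)g'(x)+tg(x)$. We obtain a map into $P$ on a lattice complex $X^+$ with at most $(2n+1)N$ cells.

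On the sphere $X'=\partial(R\times[0,1]^{n-1})$, interpolate the rounded values of $\Theta(x_1,x_2)$ in the same way, and call this map $g'$ too. The sphere has at most $(2n+2)ab$ cells.

In each cell choose a vertex belonging to $X$ or $X'$, and call its value $v_i$ the *apex* of the cell. By (2), $g'$ maps the cell into $\operatorname{St}(v_i)$, and its seminorm there is bounded in terms of $n$. By a) and b), every vertex of $P$ is an apex.

*Step 2: the holes.* Let $\sigma$ equal $0$ on $[0,2/5]$, equal $1$ on $[3/5,1]$, be affine in between, and satisfy $\sigma(t+1)=\sigma(t)+1$. Let $\Sigma$ apply $\sigma$ to each coordinate. Replace $g'$ by $g'\circ\Sigma$, and let $Q_i$ be the cube of side $3/5$ concentric with the $i$-th cell. Every point of that cell is linked to $Q_i$, since $\Sigma$ is constant on the segment to its coordinatewise projection onto $Q_i$.

To restore the boundary values, attach a second collar with the map
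$$(x,t)\mapsto g\big((2-t)\Sigma(x)+(t-1)x\big),\qquad (x,t)\in\partial X\times[1,2].$$
For $t>1$ the inner map is a homeomorphism of $\partial X$. Following the preimage of a fixed point as $t\downarrow1$ links each point of this collar to $X^+$.

Take the connected sum of the two manifolds in small neighborhoods of $x_0$ and $(w_0,0)$, where both maps equal $o$. By (T1) we may identify the result with $X$. Every point outside the holes is still linked to the boundary of a hole.

Consider the points outside the holes which have at most one coordinate at distance $\ge2/5$ from $\mathbb Z$, and whose collar coordinate, if any, is less than $2/5$. They form a connected open neighborhood $O$ of the two joined 1-skeleta. On $O$ our map has the form $\pi\circ\tilde g$, where $\tilde g:O\to\Gamma$ is locally Lipschitz. By c), $\tilde g$ is surjective on fundamental groups. Each hole borders $O$ near its chosen corner, and there the map equals the apex.

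*Step 3: the tubes.* For each face $F$ of $P$, list the holes whose apex lies in $F$. We join consecutive holes in this list by a tube carrying all values in $F$. A hole needs at most $2\cdot3^e$ end discs, which we take from a fixed system of discs near its chosen corner.

Let the apices of two consecutive holes be $v,v'$. By the surjectivity just proved, there is a path in $O$ between their discs whose $\tilde g$-image is homotopic, with fixed ends, to the edge $vv'$ (a constant if $v=v'$). Use (T3) to obtain disjoint tubes
$$\tau:[-3,3]^{n-1}\times[0,1]\to O\cup\{\text{end discs}\}.$$

For one such tube, lift $\tilde g(\tau(0,\cdot))$ to a path $\gamma$ in the universal covering tree of $\Gamma$, with unit edges. Write $\pi$ also for the map from this tree to $P$. Let $\rho_t$ be the retraction of the tree onto the ball of radius $t$ about $\gamma(0)$. Choose an increasing PL function $t(\cdot)$ on $[1,2]$, equal to $2(u-1)$ at $u\in[1,3/2]$, with $\rho_{t(2)}\circ\gamma=\gamma$. By (A), take an $\alpha$-Hölder surjection $\beta:[-1,1]^{n-1}\to F$ with boundary value $v$, from a fixed finite list up to translation.

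Define the new value at $\tau(z,s)$ to be

- $\beta(z)$, if $|z|\le1$;
- $\pi(\rho_{t(|z|)}\gamma(s))$, if $1\le|z|\le2$;
- the old value at $\tau(3(|z|-2)z/|z|,s)$, if $2\le|z|\le3$.

These formulas agree on their common boundaries and give an $\alpha$-Hölder map $G$.

On the end discs the new data take values in $F$ and belong, up to translation, to a fixed finite list. Parametrize each hole by a fixed PL homeomorphism which sends $\partial Q\setminus\{x_n=0\}$ into a further disc near the chosen corner. Then (4) holds with $C_0$ depending only on $n,m,e$.

For fixed $X,P,\Theta$, all our choices can be made to depend only on the rounded values of $g$ at the vertices. These have finitely many possibilities, which gives the bound for $[G]_\alpha$.

*Step 4: the fibres.* The collapse in the third formula maps the complement of the inner tubes $\{|z|<2\}$ onto the former domain. Its fibres are points and $(n-2)$-spheres, so it is monotone. It also respects the boundaries of the holes. Hence every point of this complement is linked to the boundary of a hole.

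Let $1\le|z|\le2$. If $\gamma(s)$ is outside the ball of radius $t(|z|)$, decrease $s$ until $\gamma$ reaches the ball; the retraction stays constant meanwhile. Then increase $|z|$ to $2$. This links the point to the complement just considered. Finally, points with $|z|\le1$ are linked to both ends of their tube.

It remains to connect the holes whose star contains a given $y$. Fix a vertex $w$ of the smallest face containing $y$, and a hole with apex $w$. If $y\in\operatorname{St}(v_i)$, some face $F$ contains $v_i$, $y$ and $w$. The tubes for $F$ then connect $Q_i$ to the fixed hole within the set (3). □

**Proposition 1.** *Let $M$ be a compact connected PL $n$-manifold and $P$ a connected lattice complex of dimension at most $d$. Let $g:M\to P$ be continuous, surjective on fundamental groups, and $\alpha$-Hölder on $\partial M$. Then $g|_{\partial M}$ extends to an $\alpha$-Hölder monotone map of $M$ onto $P$.*

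*Proof.* We first show that Lemma 2 applies to $\mathcal F(C_0)$. Let $(T,\varphi)$ be in this family; the case $T=\{0\}$ needs no holes. For a large integer $K$, put
$$J=\lceil(10KC_0)^{1/\alpha}\rceil,\quad X=[0,J]^{n-1}\times[0,10K],\quad g_0(z,t)=(K-t/10)\,\varphi(z/J,0).$$
The target is the lattice complex $KT$. Its graph has $O(K^d)$ edges, so there is a closed walk $w$ from $0$, of length $l=O(K^d)$, through all of them. Put
$$\Theta(s,t)=\Big(1-\frac t{10K}\Big)\pi(w(s/5))\quad\text{on }[0,5l]\times[0,10K].$$
Conditions a) and b) of Lemma 3 hold for $g_0$ and $\Theta$.

Above an occurrence of a vertex $u$ in the walk, the rounded vertical path is a path $\eta_u$ from $u$ to $0$ which depends only on $u$. So each loop $\eta_u^{-1}\cdot uu'\cdot\eta_{u'}$, where $uu'$ is an edge, is a rounded image. These loops generate $\pi_1(\Gamma,0)$, which gives c).

Lemma 3 yields $O(KJ^{n-1}+Kl)=O(K^{d+1})$ holes. On the other hand, for small $\lambda=K^{-1/\alpha}$ the cube $Q$ contains at least $3^{-n}K^{n/\alpha}$ cubes placed as in Lemma 2 a). By (1), one sufficiently large $K$ leaves room for all the holes, for every pair in the family.

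Rescale $X$ to $Q$, divide the values by $K$, and move the holes to these cubes by (T2). Only finitely many homeomorphisms are needed, so the seminorms have a common bound. Thus Lemma 2 applies.

Now realize $M$ as a lattice complex $X$, dilated so that $g$ satisfies a). The interpolation $g'$ is homotopic to $g$. So every loop in a finite generating set of $\pi_1(\Gamma,o)$ is the product of the rounded image of an edge loop of $X$ and a loop which is null-homotopic in $P$.

To these null-homotopic loops add one which visits all vertices. Place their based null-homotopies side by side and subdivide finely. This gives a map $\Theta$ satisfying a), b) and c). Apply Lemma 3, fill the holes by the first part of the proof, and use Remark 1. □

We can now prove the first main result.

**Theorem 1.** *Let $m>n\ge3$ and $\alpha=(n-1)/(m-1)$. Let $M$ be a compact connected PL $n$-manifold, $P$ a compact connected polyhedron of dimension at most $m$, and $g:M\to P$ a continuous map. Suppose that:*

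a) *$g$ is surjective on fundamental groups;*

b) *$g|_{\partial M}$ is $\alpha$-Hölder, with values in a subpolyhedron of dimension at most $m-1$.*

*Then there is an $\alpha$-Hölder map of $M$ onto $P$ which has connected fibres and equals $g$ on $\partial M$.*

*Proof.* Let $I=[0,1]^m$. Fix an $\alpha$-Hölder surjection $\varphi:\partial Q\to\partial I$. We first extend it to a monotone map onto $I$.

By (1), for large $K$ we can place cubes $Q_v=h_v(Q)$, $v\in\{0,\dots,K-1\}^m$, as in Lemma 2 a). On the boundary of $Q\setminus\bigcup\operatorname{int}Q_v$ prescribe $K\varphi$ and the maps $v+\varphi\circ h_v^{-1}$. These data take values in the $d$-skeleton of $[0,K]^m$. That skeleton is $(d-1)$-connected and $n\le d$, so the data extend continuously. Proposition 1 gives an $\alpha$-Hölder monotone extension $G$ onto the skeleton.

The map $G/K$ is monotone modulo $(Q_v,(v+I)/K)$. Indeed, over the skeleton its connected fibre meets every relevant hole, while for other values the set (3) is a single hole. Lemma 2, for the single pair $(I,\varphi)$, gives the required $\alpha$-Hölder extension.

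In general, realize $P$ as a lattice complex with $g(\partial M)$ in its $d$-skeleton $S$. Since $3\le n\le d$, we may push $g$ into $S$, keeping the boundary values and a).

For each $m$-face of $P$, remove a small ball from $M$ and prescribe on its boundary a copy of $\varphi$ onto the boundary of that face. This copy is null-homotopic in $S$, so $g$ can be adjusted near the ball to take these values. Removing balls does not change the fundamental group. Apply Proposition 1 with target $S$, and fill the balls with the extension of $\varphi$. Remark 1 completes the proof. □

**Corollary 1.** *Let $M,P$ be as in Theorem 1, with $\dim P=m$, and suppose that some continuous map $M\to P$ is surjective on fundamental groups. For $q>0$ the following are equivalent:*

a) *there are $a>0$ and a multifunction $F:P\rightrightarrows M$ with closed graph, whose values are nonempty, connected and partition $M$, such that $B(F(y),at^q)\subset F(B(y,t))$ for all $y\in P$ and $t>0$;*

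b) $q\ge(m-1)/(n-1)$.

*Proof.* The multifunctions in a) are exactly the inverses of the $(1/q)$-Hölder monotone maps. Apply Lemma 1, and apply Theorem 1 to a PL approximation of the given map. □

We turn to openness of the map itself. Put $\kappa=4^m$. A *chain* is a sequence of grid cubes in which consecutive cubes share a facet; its length is the number of steps.

**Definition 2.** Divide $Q$ into cubes of side $r$. An *$(r,H)$-colouring* assigns to each cube $q$ a colour $c(q)\in\mathbb Z^m$ so that:

a) the colours of touching cubes differ by at most $5$;

b) every cube is joined to a root by a monochrome chain of length at most $H$.

Here $q$ is a *root* if it has a facet on $\partial Q$, or if for each $e\in\{-1,1\}^m$ a monochrome chain of length at most $\kappa^n$ joins $q$ to a cube sharing a facet with a cube of colour $c(q)+e$.

From now on $C$ denotes constants depending only on $n,m$.

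**Lemma 4.** *For each $(r,H)$-colouring $c$ and each integer $N\ge2$, there are an integer $J\in[N^{1/\alpha},CN^{1/\alpha}]$ and an $(r/(\kappa J),H')$-colouring $c'$ such that*
$$H'\le\kappa(J+2)H/N+CJ^n(1+H)^{3/4},\tag{5}$$
$$|c'(q')-Nc(q)|\le6N\quad\text{if }q'\subset q,\tag{6}$$
$$|c'(q')-c'(q'')|\le C+CN(|x'-x''|/r)^\alpha\quad\text{if }x'\in q',\ x''\in q'',\ |x'-x''|\le r.\tag{7}$$

*Proof.* Rescale so that the given cubes have side $1$.

*Step 1: boxes.* The *depth* of a cube is the length of a shortest monochrome chain to a root. Put $h=\lfloor H/N\rfloor+\kappa^n+1$ and $j(q)=\lfloor\operatorname{depth}(q)/h\rfloor\le N-1$. Define
$$W_q=c(q)+[-6,6]^m,\qquad B_q=Nc(q)+[-6N+j(q),\,6N-j(q)]^m.$$
Let $A_q=W_q$ if $j(q)=0$, and $A_q=c(q)+[-5,5]^m$ otherwise. Then $NA_q\subset B_q$.

*Step 2: corridors.* Give each cube of positive depth a parent, namely a neighbor of the same colour and smaller depth. Each tree of the resulting forest has at most $(2H+1)^n$ cubes.

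We use the heavy path decomposition [9]: at each cube with children, select a child with the most descendants. The selected edges form disjoint paths. A path towards a root meets $O(\log(2+H))$ of them, because the size of the subtree at least doubles along every other edge.

Cut the selected paths wherever $j$ changes. Then cut them into blocks of $\ell=\lceil\sqrt H\rceil+3$ cubes, discarding the remainders. Call these disjoint blocks *corridors*. A path towards a root with constant $j$ consists of at most $(H+1)/\ell$ whole corridors and $O(\ell\log(2+H))$ further cubes. Both numbers are at most $C(1+H)^{3/4}$.

Through the cubes of a corridor, except the first and the last, run a central tube of width $1/3$. It is filled by polygonal *wires* parallel to its axis. At a turn with centre $0$ and arms along the first two positive axes, the wires are
$$\{\min(x_1,x_2)=z_1,\ x_3=z_2,\dots,x_n=z_{n-1}\}.$$
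Thus wires are indexed by $z\in[-1/6,1/6]^{n-1}$, and the length of a wire is $\ell-2$ plus a linear function of $z$. Let $U_q$ be the closure of $q$ minus the tube. It is a connected PL manifold.

*Step 3: a Hölder map.* At each vertex of the grid of mesh $1/3$, take the colour of a cube containing it. Extend affinely over the standard triangulation. The resulting map is within $5$ of $c(q)$ on $q$, and is constant on each tube. We alter it as follows to get a map $\Phi$.

On a tube put $\Phi=\Psi(z)$ along the wire $z$. Here $\Psi$ is an even $\alpha$-Hölder map with boundary value $c(q)$, whose image is $\partial W_q$ together with a segment. It exists by (A). By evenness, every value in $\partial W_q$ is carried by a wire of length at most $\ell-2$.

On each facet choose a small $(n-1)$-cube away from the tubes, called its *door*. Assign to it the box $W_q$ if the facet lies on $\partial Q$ or separates equal colours. Assign $A_q\cap A_{q'}$ if it separates cubes $q,q'$ of different colours. Using a PL cone and (A), alter the map inside the door so that it covers the boundary of the assigned box and takes values in a $d$-dimensional subpolyhedron of that box.

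By Theorem 1, extend these data to a monotone map $\Phi:U_q\to W_q$ for each $q$. Up to translations, the data can be chosen from a finite list depending only on $n,m$. Therefore $[\Phi|_q]_\alpha\le C$.

Let $F_q$ be $N\Phi|_q$ followed by the coordinatewise projection onto $B_q$. At common points of two cubes we have
$$|F_q-F_{q'}|\le1.\tag{8}$$
Indeed, on doors and tubes between equal colours the radii of the boxes differ by at most $1$. Elsewhere neither projection moves the value.

*Step 4: lists.* Divide each $q$ into $J^n$ small cubes, with $J$ as in the statement and so large that $F_q$ oscillates by at most $1$ on each. For a small cube $p\subset q$ put
$$V(p)=\{y\in\mathbb Z^m\cap B_q\mid\operatorname{dist}(y,F_q(p))\le1\}.$$
This list is nonempty and has diameter at most $3$. By (8), entries in the lists of touching cubes differ by at most $5$.

A *$y$-chain* is a chain of small cubes whose lists contain $y$. We claim that, if $y\in V(p)$, a $y$-chain of length at most
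$$h(J+2)+CJ^n(1+H)^{3/4}\tag{9}$$
joins $p$ to a cube which either has a facet on $\partial Q$ or has all of $y+\{-1,1\}^m$ in its list.

The set $E(q,y)=\{x\in U_q\mid|F_q(x)-y|\le1\}$ is the preimage of a box under a monotone map, so it is connected. Any two small cubes of $q$ meeting it are therefore joined by a $y$-chain of length less than $J^n$. We may assume that $p$ meets $E(q,y)$: otherwise follow a wire to the end of its corridor, at a cost of at most $\ell J^n$.

If $y$ is interior to $B_q$, go to a point of $U_q$ where $F_q=y$, and the claim holds.

Otherwise choose $w\in\partial W_q$ such that $Nw$ projects to $y$. Follow the forest until $j$ decreases or a root is reached, which takes at most $h$ steps. Each door on the way has a point where $\Phi=w$, and this point belongs to the sets $E(\cdot,y)$ on both sides. So each cube costs at most $J^n$. Through a whole corridor use instead a short wire carrying $w$, at a cost of at most $\ell(J+2)+2J^n$. By Step 2 the total is bounded as in (9).

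If $j$ has decreased, $y$ is interior to the new box and we finish as before. At a root on $\partial Q$ we go to its boundary door.

At any other root we have $y=Nw$. Choose $e\in\{-1,1\}^m$ with $|w-c(q)-e|\le5$, and follow the chain given by Definition 2. Along it $j=0$, so the door into the cube $q'$ of colour $c(q)+e$ carries $w$. Since $B_{q'}$ has radius at least $5N+1$, $y$ is interior to it. This proves the claim.

*Step 5: single colours.* Divide each small cube $p$ into $\kappa^n$ subcubes, indexed by $\{1,\dots,\kappa\}^n$. Number the classes of $\mathbb Z^m$ modulo $4$ by $t=1,\dots,\kappa$. If $y\in V(p)$ has class $t$, give the colour $y$ to the *cross* formed by the subcubes with at least $n-1$ indices equal to $t$. These crosses are disjoint, because $n\ge3$.

For two classes $t<t'$ occurring in $V(p)$, join $(t',t,\dots,t)$ to $(t',\dots,t',t)$ by increasing the middle indices one after another. Give the inner subcubes of this chain the colour of class $t$. The first and last indices show that these chains avoid each other, and meet the crosses only at their ends. Colour the remaining subcubes successively, each like an already coloured neighbor in $p$.

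Inside $p$, each colour class is now connected, and any two classes share a facet. Each step of a $y$-chain becomes $\kappa$ monochrome steps along crosses. Hence (9) gives an $(r/(\kappa J),H')$-colouring satisfying (5). Relation (6) follows from $V(p)\subset B_q$, and (7) from (8) and $[\Phi|_q]_\alpha\le C$. □

**Theorem 2.** *Let $m>n\ge3$ and $\alpha=(n-1)/(m-1)$. There are $a,C,p>0$ and a map $f:Q\to\mathbb R^m$ such that:*

a) *$|f(x)-f(x')|\le Ct^\alpha\log^p(2/t)$ whenever $t=|x-x'|>0$;*

b) *$B(f(x),at)\subset f(B(x,t))$ whenever the ball $B(x,t)$ of $\mathbb R^n$ lies in $Q$.*

*Proof.* Start with $Q$ itself, coloured $0$, and with $r_0=\delta_0=1$, $H_0=0$. Define $\eta>0$ by $\eta(1+n/\alpha)=(1/\alpha-1)/8$. Apply Lemma 4 repeatedly, with
$$N_k=\lceil2\delta_k^{-\eta}\rceil,\qquad\delta_{k+1}=\delta_k/N_k.$$
We obtain $(r_k,H_k)$-colourings $c_k$, with $\delta_k\le2^{-k}$ and
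$$r_k^\alpha\le\delta_k\le C^kr_k^\alpha.\tag{10}$$

Put $L_k=(1+H_k)r_k/\delta_k$. By (5),
$$1+L_{k+1}\le(1+\varepsilon_k)(1+L_k),\qquad\varepsilon_k=2/J_k+CN_kJ_k^n(r_k/\delta_k)^{1/4}.$$
By (10) and the choice of $\eta$, we have $\varepsilon_k\le\delta_k^\eta+C\delta_k^{(1/\alpha-1)/8}$, which is summable. Hence
$$L=\sup_k\,(H_k+\kappa^n+1)r_k/\delta_k<\infty.$$

By (6), the values $\delta_kc_k(q_k)$ converge along nested cubes $q_k\ni x$. By Definition 2 a), the limit $f(x)$ does not depend on the choice of cubes. Moreover,
$$|f(x)-\delta_kc_k(q)|\le12\delta_k\quad(x\in q).\tag{11}$$
If $r_{k+1}\le t=|x-x'|\le r_k$, then (7), (10) and (11) give
$$|f(x)-f(x')|\le C\delta_{k+1}+C\delta_k(t/r_k)^\alpha\le C^{k+2}t^\alpha.$$
Since $\log(2/t)\ge\log(2/\delta_k)\ge(1+\eta)^{k-1}\log2$, this proves a).

Put $a=1/L$. Let $B(x,t)\subset Q$ and $|v-f(x)|<at$. At level $k$, start from a cube containing $x$. Unless we meet $\partial Q$, Definition 2 lets us change the colour by any $e\in\{-1,1\}^m$ while moving at most $L\delta_k$. Choose each sign towards $v/\delta_k$.

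After at most $|v-f(x)|/\delta_k+13$ moves the colour is within $1$ of $v/\delta_k$. The total distance travelled is at most $L|v-f(x)|+o(1)$, and $L|v-f(x)|<t$. So for large $k$ we do not meet $\partial Q$. By (11), a cluster point of the final cubes is a point of $B(x,t)$ where $f=v$. □

We now compare these theorems with earlier work. Theorem 1 gives the optimal modulus of continuity for the monotone maps of [5], [11] and [13], although we do not assert that our map is open or homotopic to $g$. Surjections of $Q$ onto $[0,1]^m$ exist exactly up to the exponent $n/m$ ([1], [8]). Requiring connected fibres lowers this exponent to $(n-1)/(m-1)$, and the endpoint is again attained.

For the linear rate our result falls short of the endpoint. Lemma 1 shows that the modulus in Theorem 2 is optimal up to the logarithmic factor, but we have not decided whether this factor can be removed.

## 3. AN APPLICATION TO AN OPTIMIZATION PROBLEM

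Consider the problem of [2, Section 3],
$$(\mathrm P)\qquad\min F(x);\quad0\in G(x)+Z_+,$$
with continuous single-valued data $f=(F,G):\operatorname{int}Q\to Y\times Z=\mathbb R^m$. Thus objectives and constraints together outnumber the variables.

Let $D^*$ be the limiting coderivative. Call $x$ *critical* if $0\in D^*f(x)(y^*)$ for some $y^*\ne0$. This is the form of the condition from which the multiplier rule of [2] is derived. By Mordukhovich's criterion [6], $x$ is not critical if and only if $f$ is open at a linear rate around $x$.

**Theorem 3.** *Let $m>n\ge3$ and $\alpha=(n-1)/(m-1)$.*

a) *If $\liminf_{t\downarrow0}\omega_f(t)/t^\alpha=0$, then every point is critical.*

b) *For some $p$ there are data with $\omega_f(t)=O(t^\alpha\log^p(2/t))$ and without critical points.*

*Proof.* Near a point which is not critical, $f$ is an open map, so Lemma 1 gives a). Theorem 2 gives b). □

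So for the data in a) the condition excludes no point, whereas for only slightly less regular data it may exclude every point.

Theorem 1 also settles when all convex problems on a polytope can be rewritten in fewer variables while keeping their sublevel sets connected.

**Corollary 2.** *Let $m>n\ge3$, let $P\subset\mathbb R^m$ be a convex polytope with interior points, and let $\beta>0$. The following are equivalent:*

a) *there is a $\beta$-Hölder surjection $f:Q\to P$ such that all sublevel sets of $\psi\circ f$ are connected, for every continuous convex $\psi:P\to\mathbb R$;*

b) $\beta\le(n-1)/(m-1)$.

*Proof.* A monotone map has the property in a). Conversely, taking $\psi=|\cdot-y|$ shows that a map with this property is monotone. Apply Lemma 1 and Theorem 1. □
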